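# Bayesian Networks with Continuous Variables and Polynomial Definitions: Descriptive Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian network specifications with uniformly distributed real variables, polynomial arithmetic, and quantifiers over individuals and predicates (but not over reals). Evidence, which is given on predicates, can then have doubly exponentially small probability. We show that posterior probabilities can nevertheless be approximated to exponentially many bits in the counting hierarchy $\mathsf{CH}$. Consequently, specifications that query one another in finitely many layers *capture* $\mathsf{CH}$, provided that they accept with at least a doubly exponentially small margin. Under that proviso, their continuous variables can be eliminated. The main step is to approximate, in $\mathsf{CH}$ and to exponentially many bits, the volume of any subset of the unit cube given by polynomial inequalities. The recent theorem $\exists\mathbb R\subseteq\mathsf{CH}$ corresponds to deciding whether such a volume is positive.

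## 1 Introduction

Many Bayesian networks mix logical structure with continuous quantities such as positions, rates and unknown parameters [Lerner and Parr, 2001; Belle *et al.*, 2015]. Cozman and Mauá [2018] measured the expressivity of relational specifications with binary variables: first-order specifications capture $\mathsf{PP}$, and second-order ones capture further classes in the counting hierarchy. Their motivation was to learn which physical, social or economic phenomena such networks can model. These phenomena are often real-valued, so we ask how much expressivity real variables add.

The difficulty lies in conditioning. In a discrete network, possible evidence has probability at least $2^{-\mathrm{poly}}$. With polynomial definitions, its probability may be $2^{-2^{\mathrm{poly}}}$. A grid that resolves such an event has doubly exponentially many points, and counting them takes exponential space. Additive approximations of volume [Koiran, 1995] do not give even the first digit of the posterior. Lairez *et al.* [2019] compute volumes to high precision through differential equations, and their method is efficient in the precision when the set is fixed. We know of no earlier polynomial-space bound when the dimension is part of the input.

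Merely deciding whether the evidence is possible is hard for $\exists\mathbb R$, the class of the existential theory of the reals. This class was placed in $\mathsf{CH}$ only recently [Meiburg, 2026; OpenAI, 2026], following the analogous result over the complex numbers [Andrews *et al.*, 2026].

We introduce our specifications in Section 2 and collect background in Section 3. Section 4 states the main results: posteriors, and volumes of sets given by polynomial inequalities, can be approximated to *exponentially many bits* in $\mathsf{CH}$. These results yield a capture theorem. Section 5 contains the main new ingredient, an integration rule with exponentially many nodes and doubly exponentially small error. Section 6 evaluates this rule in $\mathsf{CH}$.

Informally, suppose a phenomenon is described by polynomially many random reals and polynomial laws, and we condition on an observation of positive probability, however small. Then each of the first exponentially many bits of an approximation to the posterior can be obtained from a fixed number of nested *discrete* relational networks. Section 7 discusses what remains open.

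## 2 Specifying Bayesian Networks with Real-Valued Constructs

### 2.1 Preliminaries

A RELBN [Cozman and Mauá, 2018] is a directed acyclic graph of predicates. Each root has a rational probability, and each other node has a first-order definition in terms of its parents. On a finite domain $\mathcal D$, the groundings of the roots are independent, and they determine all other groundings.

### 2.2 Polynomial Bayesian Network Specifications

We add real-valued symbols in the manner of Grädel and Meer [1995]. A *polynomial Bayesian network specification*, or POLYBN, is a directed acyclic graph of predicates and real-valued function symbols in which:

1. each root predicate has a rational probability;
2. each grounding of a root function is uniform on $[0,1]$, and all groundings of roots are independent;
3. each non-root function is defined by a *term* over its parents, built from rational constants, function atoms, predicate atoms (read as 0 or 1), $+$, $\times$, and sums and products over the domain;
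4. each non-root predicate is defined by a first- or second-order formula over its parents, whose atoms may include comparisons $t_1<t_2$ between terms.

Quantifiers range over individuals or predicates, and quantified predicates do not occur inside terms. A conditional probability given by a term $t$ with values in $[0,1]$ is written as $u<t$, with a fresh root function $u$.

For example, take root functions $u,v,r$, and let two individuals be friends when their hidden positions are close:
$$\mathsf{friends}(x,y)\Leftrightarrow (u(x)-u(y))^2+(v(x)-v(y))^2<r^2. \tag{1}$$
A friendship graph has positive probability exactly when it is a unit disk graph. Recognizing these graphs is $\exists\mathbb R$-complete [Kang and Müller, 2012].

As a second example, let $\mathsf{next}$ be a directed path through the domain and let $w$ be a root function. The event
$$\forall x\,\big(w(x)<1/2\big)\wedge\forall x\forall y\,\big(\mathsf{next}(x,y)\Rightarrow w(y)<w(x)^2\big) \tag{2}$$
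has positive probability, but this probability is at most $2^{-2^{|\mathcal D|-1}}$.

## 3 A bit of Counting Complexity

**Complexity Classes.** Put $\mathsf C_0\mathsf P=\mathsf P$ and $\mathsf C_{k+1}\mathsf P=\mathsf{PP}^{\mathsf C_k\mathsf P}$. The union of these classes is $\mathsf{CH}\subseteq\mathsf{PSPACE}$. A language $L$ is in $\mathsf C_{k+1}\mathsf P$ if and only if there are $L'\in\mathsf C_k\mathsf P$ and a polynomial $p$ such that $\sigma\in L$ exactly when $(\sigma,y)\in L'$ for more than half of the strings $y$ of length $p(|\sigma|)$ [Torán, 1991].

**Long Objects.** A quantity depending on an input $\sigma$ is *moderate* if it is at most $2^{\mathrm{poly}(|\sigma|)}$. An integer, fraction, densely written polynomial, or list is *explicit* if its encoding has moderate length and its $i$th bit can be decided in $\mathsf{CH}$ from $\sigma$ and $i$ (in binary). A real number is *approximable in* $\mathsf{CH}$ if, when a precision $\nu$ is appended to the input **in binary**, some explicit fraction lies within $2^{-\nu}$ of it.

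All our polynomials have polynomially many variables. We use three standard facts.

**(F1)** Explicit objects are closed under sums and products of moderately many terms, integer division, comparison, and selection by a condition in $\mathsf{CH}$ [Hesse *et al.*, 2002; Bürgisser, 2009]. By Kronecker substitution, this covers sums and products of polynomials over $\mathbb Q$ or $\mathbb Q(i)$. Polynomials given by arithmetic circuits are explicit [Allender *et al.*, 2009; Koiran and Perifel, 2011]. Moderately many operations may be performed in parallel, but only a *fixed* number in succession.

**(F2)** If polynomially many strict inequalities between explicit integer polynomials have a solution, they have a rational solution of moderate length [Basu *et al.*, 1996]. By a gradient bound around that point, the volume they define in the unit cube is either zero or at least $2^{-T}$, with $T$ moderate.

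**(F3)** An explicit polynomial, evaluated at polynomially many roots of a nonzero explicit integer polynomial, is either zero or of modulus at least $2^{-T}$, with $T$ moderate. This is Liouville's inequality: after scaling, the value is an algebraic integer with moderately many conjugates, each of modulus at most $2^{\text{moderate}}$.

**Sums over Zeros.** Give variables $y_1,\dots,y_m$ positive integer weights. Call a system $f_i=y_i^{e_i}-g_i$, $1\le i\le m$, *monic* if every monomial of $g_i$ has smaller weight than $y_i^{e_i}$. Its quotient algebra has the basis $\{y^\alpha:\alpha_i<e_i\}$, so it has $\prod e_i$ complex zeros, counted with multiplicity. For any polynomial $h$, the sum of $h$ over these zeros is the coefficient of $(y_1\cdots y_m)^{-1}$ in
$$h\cdot\det\Big(\frac{\partial f_i}{\partial y_j}\Big)\cdot\prod_i\sum_{l\ge0}g_i^{\,l}\,y_i^{-e_i(l+1)} \tag{3}$$
[Cattani *et al.*, 1996].

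**Lemma 1.** *For an explicit monic system with moderate weights and an explicit $h$, the polynomial $\prod_y(T-h(y))$, taken over the zeros, is explicit. This remains true when the coefficients are polynomials in further parameters.*

*Proof.* In (3), only indices $l$ up to the weighted degree of $h$ contribute. Hence the power sums $s_j=\sum_y h(y)^j$ are explicit for moderate $j$. Now use $\prod_y(1-h(y)T)=\exp(-\sum_j s_jT^j/j)$, truncating both series at degree $\prod e_i$. ∎

Power sums are used in this way for constant-depth computation by Andrews and Wigderson [2024].

## 4 Layered Specifications Capture CH

We keep the acceptance scheme of Cozman and Mauá. An input structure supplies a domain $\mathcal D$ and evidence $\mathbf E$ on the groundings of the input predicates. Given distinguished nullary predicates $A$ and $B$, the structure is *accepted* if $\mathbb P(B=1,\mathbf E)>0$ and $\mathbb P(A=1\mid B=1,\mathbf E)>1/2$. We add two notions.

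- A specification *has a margin* if, for some constant $c$, this posterior is at least $1/2+2^{-2^{(|\mathcal D|+1)^c}}$ on every accepted structure. Specifications without real variables always have a margin.
- A *layered* specification is a finite sequence $\tau_1,\dots,\tau_l$ of specifications. A definition in $\tau_i$ may contain atoms $\tau_j[r_1,\dots,r_m]$, with $j<i$, stating that $\tau_j$ accepts the structure formed by the parent predicates $r_1,\dots,r_m$ on the current domain. The sequence accepts what $\tau_l$ accepts.

These are our main results.

**Theorem 1.** *Fix a POLYBN. Given an input structure, one can decide in $\mathsf{CH}$ whether $\mathbb P(B=1,\mathbf E)>0$. When it is positive, $\mathbb P(A=1\mid B=1,\mathbf E)$ is approximable in $\mathsf{CH}$.*

**Theorem 2.** *For an isomorphism-closed set $\mathcal S$ of finite structures over a non-empty finite relational vocabulary, the following are equivalent:*

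*(a) $\mathcal S$ is in $\mathsf{CH}$;*

*(b) $\mathcal S$ is the set accepted by a layered POLYBN in which every layer has a margin;*

*(c) $\mathcal S$ is the set accepted by a layered RELBN.*

Both rest on the next theorem, which is proved in Sections 5 and 6.

**Theorem 3.** *Given $n$ in unary and arithmetic circuits for $f_1,\dots,f_m\in\mathbb Z[x_1,\dots,x_n]$, the volume of $\{x\in[0,1]^n: f_1(x)>0,\dots,f_m(x)>0\}$ is approximable in $\mathsf{CH}$.*

*Proof of Theorem 1.* There are polynomially many ground predicates and ground comparisons. Call a truth assignment to all of them a *case*. A case is *consistent* if it satisfies the definitions of the non-root predicates, which can be checked in the polynomial hierarchy.

Within a case, every ground term is a polynomial in the ground root functions, with a circuit of polynomial size. By acyclicity, each outcome of the roots matches exactly one consistent case. The probability of a consistent case is the probability of its root predicates times the volume of the set where the comparisons take their assigned values.

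After clearing denominators, this set is given by conditions $f>0$ and $f\le0$. A condition $f\le0$ is either trivial or equivalent, up to a null set, to $-f>0$. By Theorem 3 and (F1), both $\mathbb P(B=1,\mathbf E)$ and $\mathbb P(A=1,B=1,\mathbf E)$ are approximable. By (F2), the former is zero or at least $2^{-T}$ with $T$ moderate. So moderate precision suffices to test it for zero and to approximate the quotient. ∎

*Proof of Theorem 2.* Clearly (c) implies (b).

To see that (b) implies (a), use induction on the layers. The preceding proof only needs consistency of cases to be decidable in $\mathsf{CH}$, and the induction hypothesis provides this. The margin then turns approximation into decision.

That (a) implies (c) is a routine iteration, comparable to the logic for $\mathsf{CH}$ of Kontinen [2009]. Cozman and Mauá [2018, Theorem 2] show that every isomorphism-closed set in $\mathsf{PP}$ is accepted by a RELBN. For $\mathcal S\in\mathsf C_{k+1}\mathsf P$ with $k\ge1$, take $L'$ and $p$ as in Section 3. Let the input predicates, a binary predicate $\prec$, and a predicate $Y$ of large arity be roots with probability $1/2$. Let $B$ say that $\prec$ is a linear order. Let $A$ say that $B$ holds and $(\sigma,y)\in L'$, where $\sigma$ encodes the input under $\prec$ and $y$ consists of the first $p(|\sigma|)$ bits of $Y$. On one-element domains, let $A$ state membership in $\mathcal S$ directly. The property expressed by $A$ is isomorphism-closed and in $\mathsf C_k\mathsf P$, so earlier layers can define it. ∎

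For discrete networks, posteriors can be approximated to constant error in the polynomial hierarchy [Stockmeyer, 1983]. With real variables, even that task is hard for $\exists\mathbb R$.

**Proposition 1.** *For some fixed first-order POLYBN, it is $\exists\mathbb R$-hard to distinguish posterior $0$ from posterior at least $2/3$.*

*Proof.* The input consists of a graph on marked elements and a path through the domain. Let $G$ say that (1) reproduces the graph, and let $C$ be the event (2). Let $A$ be a fair coin, and define $B\Leftrightarrow(A\wedge G)\vee(\neg A\wedge C)$. The posterior is $\mathbb P(G)/(\mathbb P(G)+\mathbb P(C))$. It is zero unless the graph is a unit disk graph. In that case, (F2) shows that polynomial padding of the domain makes it at least $2/3$. ∎

## 5 Moving to the Complex Plane

We integrate one variable at a time, cutting the interval according to critical values, as do Lairez *et al.* [2019]. To control the error, we bound the partial integrals at complex arguments. Iterated discriminants would have doubly exponential degree, which is too large for our purpose. We avoid them by showing that the spurious singularities created at one level can be discarded before the next.

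### 5.1 A Rational Integrand

**Lemma 2.** *The volume in Theorem 3 is within $2^{-\nu}$ of $\int_{[0,1]^n}P/Q$, where*
$$Q=x_1^d+\dots+x_n^d+d\,Q_0,$$
*$d\ge2$ is moderate, and $P,Q_0$ are explicit integer polynomials of degree less than $d$. On the cube, $0\le P\le Q$ and $Q\ge1$.*

*Proof.* We may assume that no $f_i$ is the zero polynomial. For a nonzero integer polynomial $f$ of degree at most $D$ and $0<\epsilon<1$, the subset of the cube where $|f|<\epsilon^{nD}$ has measure at most $2nD\epsilon$. This follows by induction: bound the leading coefficient in the last variable, and keep that variable at distance $\epsilon$ from the roots. Thus, for moderate $T$, we have $2^{-T}\le|f_i|\le2^T$ for all $i$ outside a set of measure $2^{-\nu-2}$.

Following Newman [1964], put
$$p(y)=\prod_{j=-T}^{T}(y+2^j)^T,\qquad \theta(y)=\frac{p(y)^2}{p(y)^2+p(-y)^2}.$$
For real $y$, the denominator is at least $p(0)^2=1$. For $2^{-T}\le y\le2^T$ we have $|p(-y)/p(y)|\le3^{-T}$. Hence $\theta$ is within $9^{-T}$ of the indicator of $y>0$ whenever $2^{-T}\le|y|\le2^T$.

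Clear denominators to write $\prod_i\theta(f_i)=P_1/Q_1$, with $0\le P_1\le Q_1$ and $Q_1\ge1$. Choose $d$ above both degrees, and set $P=d\Lambda P_1$ and $Q_0=\Lambda Q_1$. On the cube, $|P/Q-P_1/Q_1|\le n/\Lambda$. Take $\Lambda=n2^{\nu+2}$, with $T$ also large enough that $m9^{-T}\le2^{-\nu-2}$. ∎

Fix a moderate integer $N\ge(d+1)^n+2$, larger than a suitable absolute constant, such that the absolute values of the coefficients of $P$ and $Q$ sum to at most $H=2^N$. All constants in $O(\cdot)$ below are absolute, and $\|\cdot\|$ is the Euclidean norm. Define
$$F_k(x_1,\dots,x_k)=\int_{[0,1]^{n-k}}\frac PQ\,dx_{k+1}\cdots dx_n .$$
We want to approximate $F_0$.

Let $\eta=e^{-N^2}$, and let $U\subset\mathbb C$ be the open $(n+1)\eta$-neighbourhood of $[0,1]$. A gradient bound gives $|Q|\ge1/2$ on $U^n$. So $F_k$ is holomorphic on $U^k$.

### 5.2 The Singularities

Fix $1\le k\le n$, and write $x=(x_1,\dots,x_k)$ and $y=(y_{k+1},\dots,y_n)$ for the two groups of variables. The polynomials
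$$a_i=\tfrac1d\,y_i(y_i-1)\,\partial Q/\partial y_i\qquad(k<i\le n)$$
have the form $y_i^{d+1}$ plus terms of lower degree. They form a monic system in $y$, with $\mu=(d+1)^{n-k}$ zeros. Define
$$\Delta_k(x)=\prod_{y:\ a(x,y)=0}Q(x,y),$$
so that $\Delta_n=Q$. This is the determinant of multiplication by $Q$ in the quotient algebra. It is therefore an integer polynomial, and it is explicit by Lemma 1.

**Lemma 3.**

1. *We have $|\Delta_k(x)|\le(H\max(H,\|x\|)^d)^\mu$. The polynomial $\Delta_k$ has total degree $d\mu\le N-2$ and is monic of that degree in each variable.*
2. *For $x'\in\mathbb C^{k-1}$, every root of $\Delta_k(x',\cdot)$ has modulus at most $n\max(H,\|x'\|)$.*
3. *$F_k$ continues analytically along every path in $\{\Delta_k\ne0\}$ that starts in $U^k$.*

*Proof.* At a zero of the $a_i$, let $R$ be the maximum of 1 and the moduli of all coordinates of $(x,y)$. Either $y_i\in\{0,1\}$ or $y_i^{d-1}=-\partial Q_0/\partial y_i$. In both cases
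$$|y_i|^d\le HR^{d-1}. \tag{4}$$
Hence $R\le\max(H,\max_j|x_j|)$, which gives the size and degree bounds. If $x_j\to\infty$ with the other parameters fixed, then (4) gives $Q/x_j^d\to1$ at every zero. So $\Delta_k$ is monic in $x_j$.

Suppose $Q$ vanishes at a zero of the $a_i$, and $|x_k|\ge\max(H,\|x'\|)$. Then $R=|x_k|$, and (4) gives $R^d\le n\max(H,\|x'\|)R^{d-1}$. This proves item 2.

Item 3 uses the classical isotopy argument [Fotiadi *et al.*, 1965]. It suffices to treat a smooth path $x(s)$. Along it, $W=|Q|^2+\sum_i|a_i|^2$ is positive for all $y$. Write $\dot Q=\partial_sQ(x(s),y)$, and move $y$ by
$$\frac{dy_i}{ds}=-\frac{\dot Q\;y_i(y_i-1)\,\overline{a_i}}{d\,W}.$$
For large $y$, $\sqrt W$ is at least a constant times $\|y\|^{d+1}$, while $|\dot Q|$ is at most a constant times $\|y\|^{d-2}$. So the vector field is bounded and its flow exists along the whole path. The flow preserves the hyperplanes $y_i=0$ and $y_i=1$. It also preserves $Q\ne0$, because along a trajectory $dQ/ds=\dot Q|Q|^2/W$.

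Let $\Gamma_s$ be the image of the cube under the flow. Then $\int_{\Gamma_s}(P/Q)\,dy$ is holomorphic in $x$ near $x(s)$. Nearby values of $s$ give the same function, by Stokes' theorem: the form is closed, and it vanishes on the hyperplanes containing the moving boundary. ∎

### 5.3 Growth Along Paths

For $b\ge N^2$ and $1\le L\le e^b$, an *$(L,b)$-path* in $\mathbb C^k$ is a concatenation of at most $L$ arcs $\varphi:[0,1]\to\mathbb C^k$ such that:

- each $\varphi$ extends holomorphically to $|s|<4$, with $\|\varphi\|\le e^b$ there;
- $|\Delta_k(\varphi(s))|\ge e^{-b}$ for $s\in[0,1]$;
- every coordinate of the starting point of the path is within $k\eta$ of $[0,1]$.

We also need a way to cut an interval. For a finite $Z\subset\mathbb C$ and an integer $J\ge1$, let $\Pi(Z,J)$ consist of 0, 1, and the numbers $\operatorname{Re}z\pm2^{-j}$ that lie in $[0,1]$, for $z\in Z$ and $0\le j\le J$. These points cut $[0,1]$ into at most $2|Z|(J+1)+1$ *cells*. By construction,
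$$\text{a cell of length }\ell>2^{1-J}\text{ is at distance at least }\ell\text{ from every }\operatorname{Re}z. \tag{5}$$

**Lemma 4.** *At the end of an $(L,b)$-path, the continuation of $F_k$ has modulus at most $\exp\big(L\,N^{O(n^2)}\,b^{3n}\big)$.*

*Proof.* We show by downward induction on $k$ that the logarithm of the modulus is at most $LC_kb^{p_k}$, where
$$p_k=3(n-k)+2,\qquad C_n=1,\qquad C_k=N^{O(n)}C_{k+1}.$$
For $k=n$ we have $|P/Q|\le He^{db}e^b\le e^{b^2}$. Now let $1\le k<n$, and let $\gamma$ be an $(L,b)$-path ending at $z$.

*Step 1: collisions of roots.* Consider $t(t-1)\Delta_{k+1}(x,t)$, a monic polynomial in $t$ of degree at most $N$. Let $m$ be the largest number of distinct roots it has for any $x\in\mathbb C^k$. Listing its roots with multiplicity, put
$$g(x)=\sum_{|I|=m}\ \prod_{i<j\text{ in }I}(t_i-t_j)^2 .$$
By symmetry, $g$ is an integer polynomial, and by Lemma 3 its degree is at most $N^2$. It vanishes when there are fewer than $m$ distinct roots. Otherwise it equals the product of the multiplicities times the product of the squared differences of the distinct roots.

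On the connected set $\{g\ne0\}$, the distinct roots are locally holomorphic and have locally constant multiplicities. Neither 0 nor 1 is a root of $\Delta_{k+1}(x,\cdot)$ on this set. Indeed, it would otherwise be a root for all $x$, whereas $\Delta_{k+1}$ is monic in $x_1$.

*Step 2: a random translation.* By Lemma 3 and Cauchy's estimate, there is $\rho=e^{-N^{O(1)}b}\le\eta$ such that $\Delta_k\ne0$ within distance $2\rho$ of $\gamma$. By Lemma 3(3), the branch $f$ obtained at $z$ is holomorphic on the ball of radius $2\rho$, even where $g$ vanishes. For $\|v\|\le\rho$, continuation along $\gamma+v$ ends with the value $f(z+v)$. Choose $v$ uniformly in the ball of radius $\rho$. Subharmonicity gives
$$\log|f(z)|\le\mathbb E\,\log|f(z+v)|. \tag{6}$$

Let $V=\{g=0\}$. We use Lelong's area bounds [Chirka, 1989]. With $\kappa=\pi^{k-1}/(k-1)!$, the area of $V$ in a ball of radius $r$ is at most $(\deg g)\kappa r^{2k-2}$, and it is at least $\kappa r^{2k-2}$ if the centre lies on $V$. A packing argument then shows that, for $0<h\le1$, the part of $V$ with $\|x\|\le e^b+2$ is covered by $N^2((e^b+3)/h)^{2k-2}$ balls of radius $2h$.

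The path $\gamma$ has length at most $e^{2b}$, so it is covered by $2e^{2b}/h$ balls of radius $h$. If $\gamma+v$ comes within $h$ of $V$, then $v$ lies within $4h$ of a difference of two centres. Therefore
$$\mathbb P\big(\operatorname{dist}(\gamma+v,V)<h\big)\le N^2\Big(\frac{e^b+3}h\Big)^{2k-2}\,\frac{2e^{2b}}h\,\Big(\frac{4h}\rho\Big)^{2k}\le e^{b_1}h,$$
with $b_1=N^{O(1)}b$. Put $X=\max(0,-b_1-\log\operatorname{dist}(\gamma+v,V))$, with $X=0$ if $V$ is empty. Then $\mathbb P(X>\lambda)\le e^{-\lambda}$ for $\lambda\ge0$.

Choose a nonzero $u\in\{0,\dots,N^2\}^k$ at which the leading form of $g$ does not vanish. The polynomial $g(x+\zeta u)$ in $\zeta$ has a nonzero integer as leading coefficient. Factoring it gives
$$|g(x)|\ge\min\big(1,\operatorname{dist}(x,V)/\|u\|\big)^{N^2}.$$

Fix $v$ with $X$ finite. Combining this inequality with Lemma 3(2) and the product formula for $g$, we obtain $\beta=N^{O(1)}(b+X)\ge b$ such that, on every arc of $\gamma+v$:

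- for $|s|<4$, both $g$ and all the roots have modulus at most $e^\beta$;
- for $s\in[0,1]$, we have $|g|\ge e^{-\beta}$, and distinct roots are at least $e^{-\beta}$ apart.

*Step 3: subdividing the arcs.* Let $\varphi$ be an arc of $\gamma+v$. By Jensen's formula, $g\circ\varphi$ has $O(\beta)$ zeros in $|s|\le3$. By Cauchy's estimate, they are at distance at least $e^{-2\beta}$ from $[0,1]$. Apply (5) to these zeros, choosing $J=O(\beta)$ with $2^{1-J}\le e^{-2\beta}$. We obtain $O(\beta^2)$ cells. Around any point $s_0$ of a cell of length $\ell$, the open disk of radius $\ell$ contains no zero.

On this disk, a difference $D$ of two distinct roots is holomorphic and nowhere zero. It satisfies $|D|\le2e^\beta$ and $|D(s_0)|\ge e^{-\beta}$. The Borel–Carathéodory inequality gives
$$|\log(D(s)/D(s_0))|=O(\beta|s-s_0|/\ell)\qquad\text{for }|s-s_0|\le\ell/2 .$$
Cut each cell into $O(N\beta)$ equal parts, and reparametrize each part by $[0,1]$. Then $\gamma+v$ consists of $L'=O(LN\beta^3)$ arcs. On each of them, the distinct roots $t_1(s),\dots,t_m(s)$ are holomorphic for $|s|<4$, and their displacements $w_j(s)=t_j(s)-t_j(0)$ satisfy
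$$|w_i(s)-w_j(s)|\le\frac{|t_i(0)-t_j(0)|}{24N}. \tag{7}$$

*Step 4: moving the contour.* For one such arc, put
$$r(t)=\min_j|t-t_j(0)|,\qquad \psi_j(t)=\max\big(0,\,2r(t)-|t-t_j(0)|\big),$$
$$\Phi_s(t)=t+w(s,t),\qquad w(s,t)=\frac{\sum_j\psi_j(t)\,w_j(s)}{\sum_j\psi_j(t)},$$
extended by continuity at the roots. Let $\delta=e^{-\beta}/3$. On the disk of radius $\delta$ around $t_j(0)$, the map $\Phi_s$ is the translation by $w_j(s)$. In particular, it fixes 0 and 1.

Almost everywhere, a directional derivative of $w$ in $t$ equals
$$\frac{\sum_j(\partial\psi_j)(w_j-w)}{\sum_j\psi_j}.$$
Here $|\partial\psi_j|\le3$ and $\sum_j\psi_j\ge r(t)$. Only roots within $2r(t)$ of $t$ contribute, and for these (7) gives $|w_j-w|\le4r(t)/(24N)$. So $w$ is $\tfrac12$-Lipschitz in $t$. Hence $\Phi_s$ is a $\tfrac32$-Lipschitz homeomorphism of $\mathbb C$, and points outside the $\delta$-disk of a root stay outside it as the root moves.

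At the start of $\gamma+v$, take the contour from 0 to 1 along the real axis, with shortest detours around the $\delta$-disks of the roots of $\Delta_{k+1}$. It has length at most 2 and stays within $\eta$ of $[0,1]$. So the integral of $F_{k+1}$ along it equals $F_k$.

Move this contour by the maps $\Phi_s$, one arc after another, continuing $F_{k+1}$ along the trajectory of each of its points. This is possible by Lemma 3(3). At each time, integration along the current contour defines a holomorphic germ in $x$. By Cauchy's theorem, nearby times define the same function. Thus the final integral is $f(z+v)$, and the final contour has length at most $2(3/2)^{L'}$.

Each trajectory consists of $L'$ arcs $s\mapsto(\varphi(s),\Phi_s(t))$, which are holomorphic in $s$. Each arc moves the last coordinate by at most $2e^\beta$. For $s\in[0,1]$ we have $|\Delta_{k+1}|\ge\delta^N$, since $\Delta_{k+1}$ is monic. The starting point has coordinates within $(k+1)\eta$ of $[0,1]$. So each trajectory is an $(L',N^2\beta)$-path, and the induction hypothesis gives
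$$\log|f(z+v)|\le1+L'+L'C_{k+1}(N^2\beta)^{p_{k+1}}\le L\,C_{k+1}N^{O(n)}(b+X)^{p_k}.$$
Since $b\ge2p_k$, we have $\mathbb E(b+X)^{p_k}\le b^{p_k}\,\mathbb E\,e^{X/2}\le2b^{p_k}$. Inequality (6) completes the induction. ∎

The polynomial $g$ is not passed on to the next level. This is what keeps all degrees singly exponential.

### 5.4 The Integration Rule

The Gauss rule with $G$ nodes on $[0,1]$ is exact in degrees below $2G$. Its nodes $\xi_i^*$ are the roots of
$$\mathcal L(t)=\sum_{j=0}^G(-1)^j\binom Gj\binom{G+j}j t^j .$$
Its weights $\omega_i=1/\big(\xi_i^*(1-\xi_i^*)\mathcal L'(\xi_i^*)^2\big)$ are positive and sum to 1. Let $\xi_i\in[0,1]$ be any rationals within $2^{-J}$ of the $\xi_i^*$.

For $x\in[0,1]^{k-1}$, let $Z(x)$ be the set of roots of $\Delta_k(x,\cdot)$. A *branch* is a sequence of choices, for $k=1,\dots,n$, of a cell $[u_k,v_k]$ of $\Pi(Z(x_1,\dots,x_{k-1}),J)$ and an index $i_k$, where
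$$x_k=u_k+\xi_{i_k}(v_k-u_k).$$
Put
$$\Sigma=\sum_{\text{branches}}\ \frac{P(x_1,\dots,x_n)}{Q(x_1,\dots,x_n)}\ \prod_{k=1}^n(v_k-u_k)\,\omega_{i_k}. \tag{8}$$

**Lemma 5.** *For suitable moderate $J$ and $G$, we have $|\Sigma-F_0|\le2^{-\nu}$.*

*Proof.* Fix $x\in[0,1]^{k-1}$. We bound the error made in $F_{k-1}(x)=\int_0^1F_k(x,t)\,dt$ by applying the Gauss rule on every cell.

Consider a cell of length $\ell>2^{1-J}$ with midpoint $t_0$. By (5), every root is at distance at least $3\ell/2$ from $t_0$. So $F_k(x,\cdot)$ extends holomorphically to $|t-t_0|\le\ell$, and on that disk $|\Delta_k|\ge2^{-JN}$. Each radial segment from $(x,t_0)$ is a $(1,N^2J)$-path. By Lemma 4, the extension is bounded by some $M$ with
$$\log M=N^{O(n^2)}J^{3n}.$$
Its Taylor polynomial of degree $2G-1$ is within $2M4^{-G}$ of it on the cell. The error on this cell is therefore at most $4\ell M4^{-G}$.

Since $0\le F_k\le1$ on the cube, the remaining cells contribute at most their total length, which is at most $(2N(J+1)+1)2^{1-J}$. The partial derivatives of $P/Q$ on the cube are bounded by $2dH$, so rounding the nodes costs at most $2dH2^{-J}$.

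At each level the weights are nonnegative and sum to 1. Hence the errors of the $n$ levels simply add. Take $J$ to be a large constant multiple of $N+\nu$, and then $G\ge\log_2M+N+\nu$. Both can be chosen moderate. ∎

## 6 Moving Back to the Counting Hierarchy

To evaluate (8) we need the roots of explicit polynomials. The next lemma combines a complex form of Thom's encoding of roots [Coste and Roy, 1988] with Graeffe's root-powering method. Jeřábek [2012] treats constant degree. We claim no priority for the lemma, which may overlap with the tools behind $\exists\mathbb R\subseteq\mathsf{CH}$.

**Lemma 6.** *Let $R\in\mathbb Z[y]$ be explicit and nonzero, and let $\nu$ be moderate. There is an explicit list of Gaussian rationals such that every entry is within $2^{-\nu}$ of a root of $R$, and every root is within $2^{-\nu}$ of an entry.*

*Proof.* After rescaling, assume that $R$ is monic, of degree $D\ge1$.

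*Derivatives separate roots.* Let $z\ne w$ be roots. We claim that, for some $j$,
$$|R^{(j)}(w)-R^{(j)}(z)|>|R^{(j)}(z)|/4 .$$
Suppose not, and put $c_j=R^{(j)}(z)(w-z)^j$. Taylor's formula gives $|\sum_{l\ge1}c_{j+l}/l!|\le|c_j|/4$ for all $j$. Downward induction yields $|c_{j+1}|\le|c_j|/2$, because the terms with $l\ge2$ total at most $|c_{j+1}|/2$. Since $c_0=0$, we get $c_D=0$, a contradiction.

Write $\alpha=R^{(j)}(z)$, $\alpha'=R^{(j)}(w)$ and $\lambda=\max(|\alpha|,|\alpha'|)$. Then $|\alpha'-\alpha|>\lambda/5$. Choose $c\in\{\pm2^e/3,\pm i2^e/3\}$, with $e\in\mathbb Z$, such that
$$2\lambda\le|c|<4\lambda,\qquad \operatorname{Re}\big((\alpha'-\alpha)\bar c\big)>|c|^2/30 .$$
By (F3), $|e|$ is moderate. The identity $|\alpha+c|^2-|\alpha-c|^2=4\operatorname{Re}(\alpha\bar c)$ shows that, after possibly negating $c$, the numbers $|\alpha+c|^2$ and $|\alpha'+c|^2$ differ by more than $|c|^2/15$. Both are at most $9|c|^2/4$. So $\log|\alpha+c|$ and $\log|\alpha'+c|$ differ by more than $1/100$.

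Index all polynomials $R^{(j)}+c$ in this range as $q_I$, for $I\subseteq\{1,\dots,l\}$, with $l$ polynomial and repetitions allowed. None vanishes at a root of $R$, because $c$ is not an algebraic integer.

*One polynomial separates all roots.* Let $S=lD^2+1$. For $s\in\{1,\dots,S\}^l$, put
$$q_s=\prod_I q_I^{\ \prod_{j\in I}s_j}.$$
For roots $z\ne w$, the difference $\log|q_s(z)|-\log|q_s(w)|$ is multilinear in $s$, and one of its coefficients has modulus above $1/100$.

If real numbers $a,a'$ satisfy $\max(|a|,|a'|)\ge\theta$, then $|as+a'|<\theta/(2S)$ for at most one $s\in\{1,\dots,S\}$. By induction on the variables, the difference has modulus at least $\epsilon=(2S)^{-l}/100$, except for a fraction $l/S$ of the vectors $s$. So some $s$ works for all pairs of distinct roots. Note that $1/\epsilon$ is moderate.

*Recovering the roots.* For such an $s$, list the roots $z_1,\dots,z_D$ with multiplicity, in decreasing order of $|q_s|$. Take an explicit integer $Y>2\max_i|z_i|$. Let $E_j$ and $E_j'$ be the $j$th elementary symmetric functions of the numbers $q_s(z_i)^K$ and of the numbers $q_s(z_i)^K(Y+z_i)$, respectively. For moderate $K$, these are explicit by Lemma 1.

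In both sums, the dominant terms are those that use the multiset $\{z_1,\dots,z_j\}$. The other terms contribute a relative error of at most $6^De^{-\epsilon K}$. Hence $E_j'/E_j$ approximates $\prod_{i\le j}(Y+z_i)$, and
$$\frac{E_j'\,E_{j-1}}{E_j\,E_{j-1}'}-Y$$
approximates $z_j$. A moderate $K$ achieves any prescribed moderate number of bits.

Compute these candidates for all $s$ and $j$ in parallel. Keep each one that is defined and at which $|R|\le2^{-\nu D}$. Every retained candidate is within $2^{-\nu}$ of a root. For large enough moderate $K$, all candidates from a separating $s$ are retained. ∎

*Proof of Theorem 3.* By Lemmas 2 and 5, it suffices to approximate $\Sigma$. Applying Lemma 6 to $\mathcal L$, and removing duplicates by (F3), gives explicit nodes $\xi_i$ and approximations to the weights $\omega_i$.

We cannot compute $x_1,\dots,x_n$ one after another, as (F1) permits only a fixed number of rounds. Instead, we first list every root that can occur in any branch.

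For real $x$, the set $Z(x)$ is closed under conjugation. So in every branch
$$x_k=c_{k0}+c_{k1}(z_{k1}+z_{k2})+c_{k2}(z_{k3}+z_{k4}), \tag{9}$$
where $z_{k1},\dots,z_{k4}\in Z(x_1,\dots,x_{k-1})$. The rational triple $(c_{k0},c_{k1},c_{k2})$ comes from an explicit list determined by $J$ and the $\xi_i$.

For each sequence of $n$ triples, substitute (9) into the $4n$ equations
$$\Delta_k(x_1,\dots,x_{k-1},z_{kj})=0\qquad(1\le k\le n,\ 1\le j\le4).$$
Give $z_{kj}$ weight $k$. By Lemma 3(1), this system is monic. Apply Lemma 1 with $h=z_{k1}$, multiply the results over all $k$ and all sequences of triples, and clear denominators. We obtain one nonzero explicit integer polynomial $R$. A solution of the first levels of such a system always extends to the remaining levels. Hence $R$ vanishes on every set $Z(x_1,\dots,x_{k-1})$ that occurs in a branch.

Apply Lemma 6 to $R$. By (F3), moderate precision ensures that each entry identifies a unique root, and that the zero tests and comparisons below are decided exactly.

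A *name* is one of the symbols 0 and 1, or a triple consisting of an index in the list, a sign, and an integer $0\le j\le J$. A triple denotes the number $\operatorname{Re}z\pm2^{-j}$, where $z$ is the indexed root. Names have polynomial length. Names for $u_1,v_1,\dots,u_n,v_n$, together with indices $i_1,\dots,i_n$, determine all the $x_k$ at once.

A named number belongs to $\Pi(Z(x_1,\dots,x_{k-1}),J)$ exactly when it is 0 or 1, or it lies in $[0,1]$ and has a name whose root $z$ satisfies $\Delta_k(x_1,\dots,x_{k-1},z)=0$. The names describe a branch exactly when, for every $k$, the numbers $u_k<v_k$ belong to this set and no member lies strictly between them. To count each branch once, we also require every name to be the least one denoting its number.

These conditions involve a fixed number of quantifier blocks over names, so they are decidable in $\mathsf{CH}$. The sum (8) has moderately many terms, and each can now be approximated to any moderate number of bits. By (F1), $\Sigma$ is approximable in $\mathsf{CH}$. ∎

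## 7 Conclusion: A Finite Model Theory of Continuous Bayesian Networks?

Continuous variables with polynomial definitions let a network condition on doubly exponentially unlikely events, and they make even crude inference hard for $\exists\mathbb R$. We have shown that inference, to exponentially many bits, still lies in the counting hierarchy. For layered specifications with a margin, continuous variables add no expressivity to the discrete language of Cozman and Mauá.

The results also bear on real algebraic computation. The inclusion $\exists\mathbb R\subseteq\mathsf{CH}$ says that one can tell in $\mathsf{CH}$ whether strict polynomial inequalities have a solution. Theorem 3, together with (F2), says that one can measure their solution set in the cube with doubly exponentially small *relative* error.

Several questions remain. Our proof of Theorem 3 reaches a fixed level of $\mathsf{CH}$, which we have not tried to minimize, and we do not know the exact class captured by a single continuous layer. We have not treated quantifiers over reals, Gaussian roots, or conditioning on events of probability zero. Finally, removing the margin would require deciding when two semialgebraic volumes are exactly equal. This is the equality problem for periods [Kontsevich and Zagier, 2001], for which we know of no algorithm.
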